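# Shot Noise as Temperature: Sharp, Second-Order and Global Convergence Guarantees for Rotosolve

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many measurements does Rotosolve need, and how good a point can it find? Pramanik and Chandra state that it reaches an $\varepsilon$-stationary point of a $d$-parameter circuit in $O(d/\varepsilon^2)$ iterations and $O(d^2/\varepsilon^4)$ shots. We show that this iteration count is sharp, but that the shot count is incorrect. Unless $\varepsilon$ is exponentially small in $d$, the worst-case cost is $\Theta(d^3/\varepsilon^6)$ shots. We then give a measurement rule that turns Rotosolve into an *exact* Gibbs sampler. With a proximal anchor, it attains $O(d/\varepsilon^2)$ iterations and $O(d^2/\varepsilon^4)$ expected shots on every circuit. The sampler also goes beyond stationarity. It removes negative curvature of the full Hessian in polynomial time, and it approaches the global minimum without any Polyak-Łojasiewicz (PL) condition. Without the anchor, it converges even in cyclic order, where noiseless Rotosolve can fail.

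## I. Introduction

Variational quantum algorithms [1] train a circuit from noisy measurements, so an optimizer must be judged by its shots as well as its iterations. Rotosolve [2], [3] fits a sinusoid along one parameter and jumps to the minimizer of the fit.

Pramanik and Chandra [4] initiated the study of its convergence rate. Consider an observable with spectrum in $[0,1]$, an initial optimality gap $\Delta$, and evaluations of variance at most $\sigma^2$. Their main theorem asserts that
$$\min_{t\le T}\mathbb E\|\nabla f(\theta^{(t)})\|^2\le(1+\sqrt2)\frac{d\Delta}{T}+d\sigma^2. \tag{1}$$
A sequel [5], which we know only through its description in [6], bounds the iterations needed to make single-coordinate gains small. Ai et al. [6] find the optimal cost of certifying such gains. Their training scheme brings every gain below $\tau$ with $\tilde O(d/\tau^3)$ shots, and they note that this gives no second-order condition across gates.

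Rotosolve is fragile when shots are few [7]. Pedrielli et al. [8] show that the fitted minimum underestimates the true energy at the new point, most severely along flat coordinates. The proof of (1) identifies these two quantities. We show that (1) is false as a result, determine the correct bound, and design a version of Rotosolve with stronger guarantees.

Section II lists our results and Section III fixes the model. Section IV describes the algorithms, Section V analyzes them, and Section VI concludes.

## II. Main Contributions

1. We determine the worst-case behavior of Rotosolve with a fixed number of shots per evaluation.
   - Its noise floor is $\Theta(d\sigma)$, rather than $d\sigma^2$ [Theorems 1 and 2].
   - It needs $\Theta(d/\varepsilon^2)$ iterations and $\Theta(d^3/\varepsilon^6)$ shots [Theorem 3, Corollary 1].
2. We introduce *Thermal Rotosolve*, an exact Gibbs sampler driven by individual shots [Lemma 2]. Its anchored form reaches $\varepsilon$-stationarity with a factor $d/\varepsilon^2$ fewer shots than Rotosolve [Theorem 4].
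3. We prove three guarantees that, to our knowledge, are new for any version of Rotosolve.
   - Thermal Rotosolve reaches second-order stationarity, for the full Hessian, in $O(d^{3/2}/\varepsilon^3)$ iterations on every circuit [Theorem 5].
   - It reaches $\varepsilon$-suboptimality on every circuit. The time bound is exponential in general, and polynomial under a second-order form of the PL condition [Theorem 6].
   - Its unanchored form converges at a polynomial rate in cyclic order [Theorem 7]. Noiseless cyclic Rotosolve need not approach stationarity at all [Proposition 1].

## III. Problem-Setting and Assumptions

As in [4], the state $|\psi(\theta)\rangle$ is prepared by fixed unitaries and $d$ single-qubit Pauli rotations, each with its own angle $\theta_j$.

**Problem.** Minimize $f(\theta)=\langle\psi(\theta)|\mathbf H|\psi(\theta)\rangle$ over the torus $(\mathbb R/2\pi\mathbb Z)^d$.

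**Assumption 1 (Spectrum).** The eigenvalues of $\mathbf H$ lie in $[0,1]$.

Any observable can be shifted and rescaled to this form.

**Assumption 2 (Shots).** A shot at $\theta$ returns a fresh, independent value in $[0,1]$ with mean $f(\theta)$. An average of $n$ shots thus has variance at most $\sigma^2:=1/(4n)$.

Write $f^*=\min f$ and $\Delta=\mathbb Ef(\theta^{(0)})-f^*\le1$. Let $N(\theta)\succeq0$ be the negative part of $\nabla^2f(\theta)$, obtained by replacing each eigenvalue $\lambda$ with $\max\{-\lambda,0\}$. The next assumption is used only in Theorem 6(b).

**Assumption 3 (Second-order PL condition).** There is $\mu>0$ such that $\|\nabla f\|^2+\|N\|_F^2\ge\mu(f-f^*)$ everywhere.

The ordinary PL inequality fails at the maximizers of a nonconstant $f$, so [4] and [9] assume it only near the minimizers. By compactness, Assumption 3 follows from that local inequality whenever every non-optimal critical point has a negative Hessian eigenvalue.

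**Definition 1.** A random point $\theta$ is

- *$\varepsilon$-stationary* if $\mathbb E\|\nabla f(\theta)\|^2\le\varepsilon^2$;
- *second-order $\varepsilon$-stationary* if, in addition, $\mathbb E\|N(\theta)\|_F^2\le d^2\varepsilon$;
- *$\varepsilon$-suboptimal* if $\mathbb Ef(\theta)-f^*\le\varepsilon$.

We let $\bar\theta$ be an iterate drawn uniformly from $\theta^{(0)},\dots,\theta^{(T-1)}$. A bound at $\bar\theta$ also bounds the minimum over $t$, as in (1).

## IV. Overview of Rotosolve and Thermal Rotosolve

Put $u(s)=(\cos s,\sin s)$. For a point $\theta$ and a coordinate $j$, let
$$g=\partial_jf(\theta),\qquad h=\partial_j^2f(\theta),\qquad z=(h,-g),\qquad A=|z|.$$
Let $f_j^*$ be the minimum of $f$ along that coordinate.

**Lemma 1 (Sinusoidal structure).** We have
$$f(\theta+se_j)=f(\theta)+h-\langle z,u(s)\rangle .$$
Moreover, $A\le\frac12$ and $f(\theta)-f_j^*\ge g^2$. Every partial derivative of $f$ of positive order is at most $\frac12$ in absolute value.

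*Proof.* Along each coordinate, $f$ is a linear combination of $1$, $\cos s$ and $\sin s$ [2], [3]. Matching derivatives at $s=0$ gives the identity, and Assumption 1 gives $A\le\frac12$. Hence $g^2=(A-h)(A+h)\le A-h=f(\theta)-f_j^*$.

On functions of this form, $\partial_j$ is half the difference of the shifts by $\pm\frac\pi2e_j$, so it does not increase the supremum norm. Apply this repeatedly to $f-\frac12$. ∎

The method studied in [4] estimates $z$ and moves to the minimizer of the fitted sinusoid.

> **Algorithm 1: Rotosolve.** Inputs: $\theta^{(0)}$, $T$, $n$. For $t=0,\dots,T-1$:
> 1. Draw $j$ uniformly from $[d]$.
> 2. Take $n$-shot averages $X_0$ at $\theta^{(t)}$ and $X_\pm$ at $\theta^{(t)}\pm\frac\pi2e_j$.
> 3. Set $\hat z=\big(\frac{X_++X_-}2-X_0,\ \frac{X_--X_+}2\big)$ and $s=\arg\hat z\in(-\pi,\pi]$, with $s=0$ if $\hat z=0$.
> 4. Set $\theta^{(t+1)}=\theta^{(t)}+se_j$.

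Our variant measures at random angles and collects "votes" for low-energy directions. It stops when their vector sum has length at least $\beta$. The threshold $\beta$ takes the place of $n$, and a switch $\kappa$ optionally anchors the update near the current angle.

> **Algorithm 2: Thermal Rotosolve.** Inputs: $\theta^{(0)}$, $T$, $\beta\ge1$, $\kappa\in\{0,1\}$. For $t=0,\dots,T-1$:
> 1. Draw $j$ uniformly from $[d]$, and an angle $\alpha$ with density proportional to $e^{\kappa\beta\cos\alpha}$. Write $F(s)=f(\theta^{(t)}+se_j)+\kappa(1-\cos(s-\alpha))\in[0,3]$.
> 2. Set $S=0$. While $|S|<\beta$, draw a uniform angle $s$ and, with probability $e^{-F(s)}$, add the vote $u(s)$ to $S$.
> 3. Set $s=\arg S$. Accept it with probability $e^{-(|S|-\beta)(3-F(s))}$. Otherwise return to step 2.
> 4. Set $\theta^{(t+1)}=\theta^{(t)}+se_j$.

Both coins can be tossed exactly without knowing $f$. For $c\in[0,1]$, take a $\mathrm{Poisson}(c)$ number of shots $Y_i$ at the point in question. The products $\prod_i(1-Y_i)$ and $\prod_iY_i$ lie in $[0,1]$, and their means are $e^{-cf}$ and $e^{-c(1-f)}$. Step 2 uses the first with $c=1$, and step 3 uses the second with $c=|S|-\beta$. Multiplied by the known anchor factor, the product serves as the probability of heads. Each toss costs at most one shot on average.

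**Remark 1.** The direction of $S$ is the maximum-likelihood estimate, from the votes, of the minimizer of $F$. For $\kappa=0$, the method therefore still jumps to an estimated coordinate minimizer.

**Remark 2.** Several ingredients are borrowed. Planar Brownian motion with drift exits a disc with a von Mises law [10], and the direction of a von Mises resultant is again von Mises given its length [11]. The Poisson coin comes from exact simulation [12]. The random anchor is a circular version of the proximal sampler [13], and plays a role similar to the regularization in [8]. Metropolis sampling for circuit training was proposed in [14].

**Lemma 2 (Exact sampling).** Given $\theta^{(t)}$, $j$ and $\alpha$, the accepted angle has density proportional to $e^{-\beta F(s)}$. An iteration uses $O(\beta)$ expected shots if $\kappa=1$, and $O(\min\{\beta^2,\beta/A\})$ if $\kappa=0$.

*Proof.* By Lemma 1, $F(s)=\text{const}-\langle b,u(s)\rangle$ with $b=z+\kappa u(\alpha)$. The votes are independent, with density $e^{\langle b,u\rangle}/Z$ relative to the uniform law. Their mean $m$ satisfies
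$$|m|=\frac{\int\cos s\,\sinh(|b|\cos s)\,ds}{\int\cosh(|b|\cos s)\,ds}\ge\frac{|b|}{2\cosh|b|}\ge\frac{|b|}5,$$
because $|b|\le\frac32$.

*Cost.* Let $\tau$ be the number of votes in one run of step 2. Since $|S|\le\beta+1$ throughout, optional stopping gives $|m|\,\mathbb E\tau\le\beta+1$. If $|m|\le1/(4\beta)$, each vote raises $|S|^2$ by $1+2\langle S,m\rangle\ge\frac12$ in expectation, so $\mathbb E\tau\le2(\beta+1)^2$. In all cases,
$$\mathbb E\tau\le\min\{4(\beta+1)^2,\ 5(\beta+1)/|b|\}.$$
Here $|b|=A$ for $\kappa=0$, and $|b|\ge\frac12$ for $\kappa=1$. Both coins succeed with probability at least $e^{-3}$. By Wald's identity, the expected number of shots is $O(\mathbb E\tau)$.

*Law.* Let $(R,s)$ be the polar coordinates of the final sum. If the votes were uniform, rotation invariance would make $s$ uniform and independent of $(\tau,R)$. The stopped sequence of actual votes has likelihood ratio $Z^{-\tau}e^{R\langle b,u(s)\rangle}$ with respect to uniform votes.

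Acceptance multiplies this ratio by $e^{-(R-\beta)\langle b,u(s)\rangle}$ and by a function of $R$ alone. The product is a function of $(\tau,R)$ times $e^{\beta\langle b,u(s)\rangle}$. Integrating out $(\tau,R)$ proves the claim. ∎

## V. Discussion on Convergence

We make no attempt to optimize numerical constants.

### A. Iteration and Shot Complexity of Rotosolve

Let $\zeta=\hat z-z$. Independence of the three averages gives $\mathbb E|\zeta|^2\le2\sigma^2$.

**Lemma 3 (Rotosolve Descent Lemma).** Each update of Algorithm 1 satisfies
$$f(\theta^{(t+1)})-f_j^*\le\min\{2|\zeta|,\ 2|\zeta|^2/A\},$$
where the second bound is omitted if $A=0$.

*Proof.* If $A=0$, the left side vanishes. Otherwise it equals $\frac A2|u(s)-z/A|^2$, and $|u(s)-z/A|\le\min\{2,2|\zeta|/A\}$. ∎

A related perturbation bound appears in [6, Prop. 2].

**Theorem 1 (Convergence of Rotosolve to an $\varepsilon$-stationary point).** Algorithm 1 satisfies
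$$\mathbb E\|\nabla f(\bar\theta)\|^2\le\frac{d\Delta}T+3d\sigma .$$
Hence $T\ge2d\Delta/\varepsilon^2$ and $n\ge9d^2/\varepsilon^4$ suffice for $\varepsilon$-stationarity.

*Proof.* Lemmas 1 and 3 give $f(\theta^{(t+1)})\le f(\theta^{(t)})-g^2+2|\zeta|$. Average over $j$, use $2\mathbb E|\zeta|\le3\sigma$, and sum over $t$. ∎

We claim no priority for this elementary estimate. Our point is that both of its terms are sharp. The second arises because noise randomizes a coordinate of amplitude about $\sigma$, which can change other partial derivatives by about $\sqrt\sigma$.

**Theorem 2 (The noise floor is linear in $\sigma$).** For all $d\ge2$ and $n\ge1$, there is a two-qubit instance on which Algorithm 1 satisfies
$$\mathbb E\|\nabla f(\theta^{(t)})\|^2\ge10^{-6}\,d\sigma\qquad\text{for every }t\ge0 .$$
In particular, (1) fails when $\sigma<10^{-6}$ and $T$ is large.

*Proof.* Let $a=n^{-1/4}/10$ and $\bar a=\sqrt{1-a^2}$. Start the first qubit with Bloch vector $(-a,0,\bar a)$. Apply $\lceil d/2\rceil$ rotations about $Z$, with total angle $y$, followed by $\lfloor d/2\rfloor$ rotations about $Y$, with total angle $x$. Keep the second qubit in a state with $\langle Z\rangle=\frac12$.

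Measuring the projector $\mathbf H=(I-Z\otimes Z)/2$ gives Bernoulli shots, with
$$f=\tfrac12-\tfrac14(\bar a\cos x+a\sin x\cos y),\qquad \partial_xf=\tfrac14(\bar a\sin x-a\cos x\cos y).$$
We claim that from any point, an update of a $Z$-angle leaves $|\partial_xf|\ge a/17$ with probability at least $\frac18$.

If $|\sin x|\ge2a$, this inequality holds for every $y$. Otherwise $|\cos x|\ge0.97$. It then suffices that the new angle $y'$ satisfy
$$|\cos y'-c|\ge\tfrac14,\qquad\text{where } c=\frac{\bar a\sin x}{a\cos x}. \tag{2}$$

The three measured means lie within $a^2/2$ of $p=\frac12-\frac{\bar a}4\cos x\in[\frac14,\frac34]$. Compare the shots with $3n$ independent $\mathrm{Bernoulli}(p)$ variables. The relative entropy is at most
$$3n\,\frac{(a^2/2)^2}{p(1-p)}\le4\cdot10^{-4}.$$
By Pinsker's inequality, the total variation distance is below $\frac1{50}$.

Under the comparison law, $X_0,X_+,X_-$ are independent and identically distributed, with no atom heavier than $\frac34$. They are therefore not all equal with probability at least $\frac7{16}$. The three cyclic shifts of such a triple are equally likely. They produce nonzero vectors $\hat z_1,\hat z_2,\hat z_3$, and direct expansion gives
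$$\sum_i\hat z_i=0,\qquad\sum_i\hat z_i\hat z_i^{\top}\ \propto\ \mathrm{diag}(3,1).$$

We have $\cos y'=\langle e,\hat z\rangle/|\hat z|$ for the unit vector $e=(\cos y,-\sin y)$. The second relation gives $\sum_i\langle e,\hat z_i\rangle^2\ge\frac14\sum_i|\hat z_i|^2$, so one shift has $|\cos y'|\ge\frac12$. By the first relation, another shift has the opposite sign. At least one of these two satisfies (2). Under the true law, (2) thus has probability at least $\frac7{48}-\frac1{50}>\frac18$, which proves the claim.

A $Z$-angle is selected with probability at least $\frac12$, and $\|\nabla f\|^2\ge\frac d3(\partial_xf)^2$. Since $a^2=\sigma/50$, every $t\ge1$ satisfies
$$\mathbb E\|\nabla f(\theta^{(t)})\|^2\ge\frac1{16}\cdot\frac d3\cdot\frac{a^2}{289}\ge10^{-6}d\sigma .$$
Taking $\theta^{(0)}=0$ covers $t=0$. ∎

For the iteration count we build a long, narrow valley, in the spirit of Nesterov's Chebyshev-Rosenbrock functions [15].

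**Theorem 3 (The iteration count is sharp).** Let $2^{-d/2}\le\varepsilon\le10^{-6}$. There are an instance and an initial point on which Algorithm 1 has
$$\mathbb E\|\nabla f(\theta^{(t)})\|^2\ge2\varepsilon^2\qquad\text{for all }t\le T:=\lfloor10^{-9}d/\varepsilon^2\rfloor .$$
This holds whenever $\sigma^2\le\varepsilon^2/d$, including for exact evaluations.

*Proof. The objective.* Let $\varphi_1=\varphi_2=1,\dots$ be the Fibonacci numbers, and put $\ell_m^2=\sum_{i\le m}\varphi_i^2=\varphi_m\varphi_{m+1}$. Then $2\le\ell_{m+1}^2/\ell_m^2\le3$. Choose the largest $m$ with $\ell:=\ell_m\le1/(8000\varepsilon)$. It satisfies $2\le m\le d$ and $\ell\ge1/(14000\varepsilon)$, so
$$T\le\frac{d\ell}{30000\,\varepsilon}. \tag{3}$$
Set $\rho=8\varepsilon\ell\le10^{-3}$. For $k\le m$, let $w_k=\theta_k-\theta_{k-1}-\theta_{k-2}$, with $\theta_0=\theta_{-1}=0$. Define
$$f=\rho\sin^2\frac{w_1}2+\frac16\sum_{r=0}^2(1-\Pi_r),\qquad \Pi_r=\prod_{\substack{2\le k\le m\\k\equiv r\ (\mathrm{mod}\ 3)}}\cos^2\frac{w_k}2 .$$

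*The circuit.* Rotate qubit $j$ about $Z$ by $\theta_j$. The state $(|011\rangle+|100\rangle)/\sqrt2$ on qubits $(k,k-1,k-2)$, omitting indices below 1, has return probability $\cos^2(w_k/2)$. Within a residue class these triples are disjoint. Hence $\Pi_r$ is the return probability of a tensor product of such states, with unused qubits in $|0\rangle$.

A control register selects the state for $k=1$ with probability $\rho$, each class with probability $\frac16$, and an idle branch otherwise. Let $\mathbf H$ project onto the event that a selected state fails to return. Its expectation is $f$.

*Amplitudes.* Suppose $f\le\rho$. Then $\sin^2(w_k/2)\le6\rho$ for all $k\ge2$. Every $\theta_j$ with $j\le m$ occurs in one of these $w_k$, so shifting it by $\pi$ raises $f$ to at least $\frac16-\rho$. Its amplitude is therefore at least $\frac1{13}$.

*A good event.* Let $v=(\varphi_1,\dots,\varphi_m,0,\dots,0)$. Moving along $v$ changes only $w_1$, at unit rate. Start at $\theta^{(0)}=\frac\pi2v$, where $f=\rho/2$, and track the angles in $\mathbb R^d$. By Markov's inequality, with probability at least $\frac12$,
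$$\sum_{t<T}|\zeta_t|^2\le8\sigma^2T\qquad\text{and}\qquad\sum_{t<T}v_{j_t}^2\le\frac{4T\ell^2}d .$$
We work on this event, and omit updates with $j_t>m$, which affect neither $f$ nor any $w_k$.

*Short steps.* Let $G_t=f(\theta^{(t)})-f^*_{j_t}$ be the available gain and $E_t=f(\theta^{(t+1)})-f^*_{j_t}$ the error. While $f\le\rho$, Lemma 3 gives $E_t\le26|\zeta_t|^2$. By (3), $208\sigma^2T\le\rho/2$. Induction then shows that $f\le\rho$ up to time $T$, and that $\sum_tE_t\le\rho/2$.

The old and new angles lie at distances from the coordinate minimizer that are controlled by $G_t$ and $E_t$. Using $1-\cos s\ge2s^2/\pi^2$ on $[-\pi,\pi]$, we get $s_t^2\le13\pi^2(G_t+E_t)$. Therefore
$$\sum_ts_t^2\le130\Big(f(\theta^{(0)})+2\sum_tE_t\Big)\le200\rho .$$

*Staying in the valley.* As long as $|w_k|\le\pi$ for all $k\ge2$,
$$\sum_{k\ge2}w_k^2\le\pi^2\sum_{k\ge2}\sin^2\frac{w_k}2\le\pi^2\sum_r\frac{1-\Pi_r}{\Pi_r}\le60\rho\le\frac1{16}.$$
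Each step has length below 1, so this bound persists up to time $T$.

*Slow progress.* The first $m$ coordinates of $\theta$ equal $\sum_kw_kv^{(k)}$. Here $v^{(k)}$ is the Fibonacci sequence started at position $k$, so $v^{(1)}=v$ and $\sum_{k\ge2}\|v^{(k)}\|^2=\sum_{i<m}\ell_i^2\le\ell^2$. Cauchy-Schwarz and (3) give
$$\Big|\frac{\langle v,\theta^{(t)}\rangle}{\ell^2}-w_1\Big|\le\frac14,\qquad\Big|\frac{\langle v,\theta^{(t)}\rangle}{\ell^2}-\frac\pi2\Big|\le\sqrt{\frac{800T\rho}{d\ell^2}}\le\frac12 .$$
Thus $\sin w_1>\frac12$, and $\|\nabla f\|\ge\langle\nabla f,v\rangle/\ell=\rho\sin w_1/(2\ell)>2\varepsilon$ on the good event. ∎

**Corollary 1 (Shot complexity of Rotosolve).** Let $2^{-d/2}\le\varepsilon\le10^{-6}$. Consider the pairs $(n,T)$ for which Algorithm 1 guarantees $\min_{t\le T}\mathbb E\|\nabla f(\theta^{(t)})\|^2\le\varepsilon^2$ on every $d$-parameter instance and from every initial point. The least budget $3nT$ among them is $\Theta(d^3/\varepsilon^6)$.

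*Proof.* Theorem 1 gives the upper bound. Theorem 2 forces $\sigma\le10^6\varepsilon^2/d$, so $n=\Omega(d^2/\varepsilon^4)$ and $\sigma^2\le\varepsilon^2/d$. Theorem 3 then forces $T=\Omega(d/\varepsilon^2)$. ∎

### B. Iteration and Shot Complexity of Thermal Rotosolve

Unless stated otherwise, the results of this subsection hold for both values of $\kappa$. Taylor's theorem and $\mathbb E\sin\alpha=0$ give, for each fixed $s$,
$$\mathbb E_\alpha[F(s)-F(0)]\le gs+\tfrac34s^2. \tag{4}$$

**Lemma 4 (Thermal Descent Lemma).** Given $\theta^{(t)}$ and $j$,
$$\mathbb Ef(\theta^{(t+1)})\le f(\theta^{(t)})-\frac{g^2}3+\frac3\beta .$$

*Proof.* Let $V(s)=1-\cos s$ and $Z(k)=\int_{-\pi}^\pi e^{-kV(s)}ds$ for $k\ge0$. Since $V(s/2)\le V(s)/2$ on $[-\pi,\pi]$, we have $Z(k/2)\le2Z(k)$. Under the density $e^{-kV}/Z(k)$, Jensen's inequality gives
$$k\,\mathbb EV\le2\ln\frac{Z(k/2)}{Z(k)}<\frac32 .$$
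Applied to the anchor, this yields $\mathbb EF(0)\le f(\theta^{(t)})+\frac3{2\beta}$. Applied to the accepted angle through Lemma 2, it yields $\mathbb E[F(s)\mid\alpha]\le\min F+\frac3{2\beta}$. To finish, use $f(\theta^{(t+1)})\le F(s)$, the bound $\min F\le F(-2g/3)$, and (4). ∎

**Theorem 4 (Convergence to an $\varepsilon$-stationary point).** From any initial point, Algorithm 2 satisfies
$$\mathbb E\|\nabla f(\bar\theta)\|^2\le\frac{3d\Delta}T+\frac{9d}\beta .$$
For $\varepsilon\le1$, the choices $\beta=18d/\varepsilon^2$ and $T=\lceil6d/\varepsilon^2\rceil$ make $\bar\theta$ $\varepsilon$-stationary. With $\kappa=1$, the expected total number of shots is $O(d^2/\varepsilon^4)$.

*Proof.* Average Lemma 4 over $j$ and sum over $t$. The cost follows from Lemma 2. ∎

**Key Observation.** By Lemma 2, the algorithm is a Gibbs sampler for the law $\Gamma\propto e^{-\beta f}$. Let $p_t$ be the law of $\theta^{(t)}$ and put $D(p)=\mathrm{KL}(p\,\|\,\Gamma)$. Then $D(p_t)$ cannot increase, and a uniform start has $D(p_0)\le\beta$. We show that negative curvature forces $D$ to fall, so the iterates cannot spend much time where it is present.

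Entropy dissipation has been used to study samplers before they mix [16], [17], and Langevin dynamics is known to reach approximate local minima [18]. Our updates may make large jumps along flat coordinates, and the next lemma allows for this. Let $P_j$ be the transition kernel of an update of coordinate $j$.

**Lemma 5 (Entropy Descent Lemma).** The kernel $P_j$ preserves $\Gamma$. If $D(p)<\infty$ and $\xi$ is a real Lipschitz function on the torus with $\partial_j\xi\ge-\frac12$ almost everywhere, then
$$D(p)-D(pP_j)\ge\mathbb E_p\Big[\ln(1+\partial_j\xi)-\beta\,\xi\,\partial_jf-\tfrac34\beta\,\xi^2\Big].$$

*Proof.* Adjoin the anchor position $\omega=\theta_j+\alpha$ to both $p$ and $\Gamma$. This gives laws $\tilde p$ and $\tilde\Gamma\propto e^{-\beta f(\theta)+\kappa\beta\cos(\theta_j-\omega)}$. By Lemma 2, the update resamples $\theta_j$ from its $\tilde\Gamma$-conditional law given $(\theta_{-j},\omega)$. This proves invariance.

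Let $\tilde q$ be the result of applying this resampling to $\tilde p$. The chain rule and data processing give
$$D(p)=\mathrm{KL}(\tilde p\|\tilde\Gamma)=\mathrm{KL}(\tilde p\|\tilde q)+\mathrm{KL}(\tilde q\|\tilde\Gamma)\ge\mathrm{KL}(\tilde p\|\tilde q)+D(pP_j).$$
Define
$$J=(1+\partial_j\xi)\,\frac{\tilde\Gamma(\theta+\xi e_j,\omega)}{\tilde\Gamma(\theta,\omega)} .$$
For fixed $(\theta_{-j},\omega)$, the map $\theta_j\mapsto\theta_j+\xi(\theta)$ is a bi-Lipschitz bijection of the circle. A change of variables therefore gives $\mathbb E_{\tilde q}J=1$. The variational formula for relative entropy yields $\mathrm{KL}(\tilde p\|\tilde q)\ge\mathbb E_{\tilde p}\ln J$.

Finally, $\ln J=\ln(1+\partial_j\xi)-\beta(F(\xi)-F(0))$. Since $\xi$ does not depend on $\alpha$, inequality (4) completes the proof. ∎

**Theorem 5 (Convergence to a second-order $\varepsilon$-stationary point).** From a uniform initial point, Algorithm 2 satisfies
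$$\mathbb E\|N(\bar\theta)\|_F^2\le\frac{16}{21}\,d^2\,\mathbb E\|\nabla f(\bar\theta)\|+\frac87\cdot\frac{d^{5/2}\beta}T .$$
For $\varepsilon\le1$, $\beta=18d/\varepsilon^2$ and $T\ge90d^{3/2}/\varepsilon^3$, the point $\bar\theta$ is second-order $\varepsilon$-stationary.

*Proof.* Put $M=d^{-3/2}N$, and let $\xi_j$ be the $j$-th entry of $-M\nabla f$. By Lemma 1, $0\preceq M\preceq I$. Hence
$$\sum_j\Big(-\xi_j\,\partial_jf-\tfrac34\xi_j^2\Big)=\nabla f^\top\big(M-\tfrac34M^2\big)\nabla f\ge0. \tag{5}$$

The matrix $N$ is the Frobenius projection of $-\nabla^2f$ onto the positive semidefinite cone, and projections onto convex sets are nonexpansive. So $N$ is Lipschitz, with $\|\partial_jN\|_F\le\|\partial_j\nabla^2f\|_F\le d/2$ almost everywhere.

Using $N\nabla^2f=-N^2$, we obtain $\partial_j\xi_j=a_j+r_j$, where
$$a_j=d^{-3/2}(N^2)_{jj},\qquad r_j=-d^{-3/2}\big((\partial_jN)\nabla f\big)_j .$$
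Since $(N^2)_{jj}\le((\nabla^2f)^2)_{jj}\le d/4$, we have $0\le a_j\le\frac14$. Also $|r_j|\le\|\nabla f\|/(2\sqrt d)\le\frac14$. Thus Lemma 5 applies to $\xi_j$, and
$$\ln(1+a_j+r_j)\ge\tfrac78a_j-\tfrac43|r_j| .$$

By convexity, $D(p_{t+1})\le\frac1d\sum_jD(p_tP_j)$. Summing Lemma 5 over $j$ and using (5) gives
$$d\,\big(D(p_t)-D(p_{t+1})\big)\ge d^{-3/2}\,\mathbb E_{p_t}\Big[\tfrac78\|N\|_F^2-\tfrac23d^2\|\nabla f\|\Big].$$
Sum over $t<T$, and use $D(p_0)\le\beta$ and $D(p_T)\ge0$, to get the stated inequality.

For the given $\beta$ and $T$, Theorem 4 shows that $\bar\theta$ is $\varepsilon$-stationary. The right side of the inequality is then at most $(\frac{16}{21}+\frac8{35})d^2\varepsilon<d^2\varepsilon$. ∎

We now turn to the objective value. Once exact sampling is available, part (a) follows the classical approach to optimization by Gibbs sampling [19], [20].

**Theorem 6 (Convergence to an $\varepsilon$-suboptimal solution).** Start Algorithm 2 at a uniform point.

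(a) On every instance,
$$\mathbb Ef(\theta^{(T)})-f^*\le\exp\Big(-\frac{Te^{-3\beta}}d\Big)+\frac{d\ln(12\beta)}{2\beta}.$$
So for $\varepsilon\le\frac12$ and a suitable $\beta=O(\frac d\varepsilon\ln\frac d\varepsilon)$, every iterate with $T\ge de^{3\beta}\ln\frac2\varepsilon$ is $\varepsilon$-suboptimal.

(b) Under Assumption 3, use the parameters of Theorem 5 at accuracy $\varepsilon'=\min\{1,\mu\varepsilon/(2d^2)\}$. Then $\bar\theta$ is $\varepsilon$-suboptimal, with iterations and expected shots polynomial in $d$, $1/\mu$ and $1/\varepsilon$.

*Proof.* (a) Let $Q_j$ be the kernel $P_j$ for $\kappa=0$. For a law $p$ with $D(p)<\infty$, put $\phi=dp/d\Gamma$. Let $\Psi(x,c)=x\ln(x/c)-x+c\ge0$. Then
$$D(p)=\inf_{c}\int\Psi(\phi,c)\,d\Gamma,\qquad D(p)-D(pQ_j)=\inf_{c(\theta_{-j})}\int\Psi(\phi,c)\,d\Gamma .$$
The first infimum is over positive constants and the second over positive functions of $\theta_{-j}$.

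If the integrals are taken against the uniform law, tensorization of entropy bounds the first infimum by the sum over $j$ of the second. The density of $\Gamma$ varies by a factor of at most $e^\beta$. Comparing the nonnegative integrands, as in [20], gives
$$D(p)\le e^\beta\sum_j\big(D(p)-D(pQ_j)\big).$$

The anchor weight $e^{-\kappa\beta(1-\cos(s-\alpha))}$ lies in $[e^{-2\beta},1]$, so $P_j\ge e^{-2\beta}Q_j$. Thus $P_j$ is a mixture of $Q_j$, with weight $e^{-2\beta}$, and another kernel preserving $\Gamma$. Convexity and data processing yield
$$D(p_{t+1})\le\big(1-e^{-3\beta}/d\big)D(p_t).$$

Take densities with respect to the uniform probability measure, and let $Z=\int e^{-\beta f}$. Every law $p$ satisfies $D(p)=\int p\ln p+\beta\,\mathbb E_pf+\ln Z$. Both $D(p)$ and $\int p\ln p$ are nonnegative. Hence, for any law $q$,
$$\beta\,\mathbb E_{p_T}f\le D(p_T)-\ln Z\le D(p_T)+\beta\,\mathbb E_qf+\int q\ln q .$$

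Choose $q$ uniform on the cube of half-width $\beta^{-1/2}$ around a minimizer. Perturbing one coordinate after another gives $\mathbb E_qf\le f^*+d/(12\beta)$, while $\int q\ln q=\frac d2\ln(\pi^2\beta)$. The claim follows from $D(p_0)\le\beta$ and $\pi^2e^{1/6}<12$.

(b) Assumption 3 and Theorem 5 give $\mathbb Ef(\bar\theta)-f^*\le(\varepsilon'^2+d^2\varepsilon')/\mu\le\varepsilon$. Lemma 2 bounds the shots. ∎

### C. Convergence with Cyclic Updates

Implementations usually sweep the coordinates in a fixed order, a case not covered in [4]. Powell's cycling phenomenon [21] does occur for quantum circuits.

**Proposition 1 (Cyclic Rotosolve can fail).** There are a four-parameter instance and an open set of initial points from which noiseless cyclic Rotosolve keeps $\|\nabla f\|$ bounded away from zero.

*Proof.* Order the parameters as $(x,a,y,b)$. Put $c=\cos(a+b)$ and
$$W(x,y)=\sin y-\cos x-\tfrac12\sin x\sin y,\qquad f=\tfrac{1+c}2W(x,y)+\tfrac{1-c}2W(y,x).$$
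To realize $f$, rotate four qubits in state $|0\rangle$ about $Y$, expand $c$, and replace each cosine and sine by $Z$ and $X$ on the corresponding qubit. An affine rescaling enforces Assumption 1 without changing the iterates.

Suppose $c=1$ and $0<y\le\pi/4$. The $x$-update gives $x=\arctan(\frac12\sin y)\in(0,y)$. Then
$$W(y,x)-W(x,y)=(\sin x+\cos x)-(\sin y+\cos y)<0,$$
so the $a$-update sets $c=-1$. By symmetry, the next two updates give $y\in(0,x)$ and $c=1$. This repeats forever.

Whenever $c=1$, we have $\partial_yf=\cos y\,(1-\frac12\sin x)>\frac13$. Whenever $c=-1$, the same bound holds for $\partial_xf$. By continuity of the first update, every start near $(0,0,\frac12,0)$ enters this pattern after two steps. ∎

**Theorem 7 (Convergence of cyclic Thermal Rotosolve).** Run Algorithm 2 with $\kappa=0$ from a uniform point, taking $j=1,\dots,d$ in turn for $K$ sweeps. Then
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(\theta^{(kd)})\|^2\le\frac d\beta+\frac{d^2\beta}{2K}.$$
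For $\varepsilon\le1$, the right side is at most $\varepsilon^2$ when $\beta=2d/\varepsilon^2$ and $K\ge2d^3/\varepsilon^4$.

*Proof.* For $\kappa=0$, the chain rule gives
$$D(p_t)-D(p_{t+1})=\mathrm{KL}(p_t\|p_{t+1})\ge\|\sqrt{p_t}-\sqrt{p_{t+1}}\|_{L^2}^2 .$$
Let $\delta_k$ be the drop in $D$ during sweep $k$. By Cauchy-Schwarz, $\|\sqrt{p_{kd}}-\sqrt{p_{kd+j}}\|^2_{L^2}\le d\delta_k$ for all $j\le d$.

Under $p_{kd+j}$, the conditional density of $\theta_j$ is proportional to $e^{-\beta f}$. Integration by parts gives $\mathbb E(\partial_jf)^2=\mathbb E[\partial_j^2f]/\beta\le1/(2\beta)$ under that law. Since $|\partial_jf|\le\frac12$, the triangle inequality in $L^2$ gives
$$\mathbb E_{p_{kd}}(\partial_jf)^2\le\Big(\frac1{\sqrt{2\beta}}+\frac{\sqrt{d\delta_k}}2\Big)^2\le\frac1\beta+\frac{d\delta_k}2 .$$
Sum over $j$ and $k$, using $\sum_k\delta_k\le\beta$. ∎

### D. Comparison of Convergence Rates

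The table lists worst-case costs of reaching $\varepsilon$-stationarity. The row for [6] sets $\tau=\Theta(\varepsilon^2/d)$ in its Corollary 6, which also certifies every gate.

| Method | Updates | Total shots |
|---|---|---|
| Rotosolve, as stated in [4] | $O(d/\varepsilon^2)$ | $O(d^2/\varepsilon^4)$, refuted here |
| Rotosolve, Corollary 1 | $\Theta(d/\varepsilon^2)$ | $\Theta(d^3/\varepsilon^6)$ |
| Certified updates [6] | $O(d/\varepsilon^2)$ | $\tilde O(d^4/\varepsilon^6)$ |
| Randomized coordinate descent [4], [9] | $O(d/\varepsilon^2)$ | $O(d^2/\varepsilon^4)$ |
| Thermal Rotosolve, $\kappa=0$ | $O(d/\varepsilon^2)$ | $O(d^3/\varepsilon^6)$ expected |
| Thermal Rotosolve, $\kappa=1$ | $O(d/\varepsilon^2)$ | $O(d^2/\varepsilon^4)$ expected |

Fixed-shot Rotosolve and randomized coordinate descent are therefore not equivalent in the worst case. The anchored sampler closes the gap, and longer runs of either thermal version give Theorems 5 and 6.

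These statements have limits. Our lower bounds concern Algorithm 1, not all optimizers. Perturbed gradient methods also escape saddles [22], [23], with a better iteration exponent in $\varepsilon$ than Theorem 5. Their analyses, however, use short full-gradient steps and do not cover Rotosolve's jumps. Finally, Theorem 6(a) establishes convergence but not efficiency.

## VI. Conclusions

We determined the worst-case iteration and shot complexity of Rotosolve, correcting the noise floor in its known convergence theorem. We then showed that a sequential measurement rule converts shot noise into an exact temperature. With an anchor, this achieves a shot count quadratic in $d$. The sampler also admits second-order and global guarantees and, without the anchor, a guarantee for cyclic order.

It remains open whether Thermal Rotosolve reaches second-order stationarity in $\tilde O(d/\varepsilon^2)$ iterations, and whether exact sampling is equally cheap for gates with several frequencies. We have not run numerical experiments, and the constants in Algorithm 2 would need improvement before use on hardware.

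## References

[1] M. Cerezo et al., "Variational quantum algorithms," *Nat. Rev. Phys.* 3, 625–644, 2021.

[2] K. M. Nakanishi, K. Fujii, and S. Todo, "Sequential minimal optimization for quantum-classical hybrid algorithms," *Phys. Rev. Res.* 2, 043158, 2020.

[3] M. Ostaszewski, E. Grant, and M. Benedetti, "Structure optimization for parameterized quantum circuits," *Quantum* 5, 391, 2021.

[4] S. Pramanik and M. G. Chandra, "One coordinate at a time: Convergence guarantees for Rotosolve in variational quantum algorithms," arXiv:2604.25613.

[5] S. Pramanik and M. G. Chandra, "Reconciling theory and practice: Quadratic acceleration of variational quantum algorithms with Rotosolve," as cited in [6].

[6] B. Ai, Y. Shi, P. Gao, and H. Liu, "Optimal shot complexity for certifying gate updates in variational quantum machine learning," arXiv:2612.41888.

[7] Z. Lai, J. Hu, T. Ko, J. Wu, and D. An, "Interpolation-based coordinate descent method for parameterized quantum circuits," *Commun. Phys.* 9, 2026.

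[8] S. Pedrielli, F. Stalschus, S. Kühn, K. Jansen, K. A. Nicoli, and S. Nakajima, "Bias analysis and regularization of sequential minimal optimization in variational quantum eigensolvers," arXiv:2605.15813.

[9] Z. Ding, T. Ko, J. Yao, L. Lin, and X. Li, "Random coordinate descent: A simple alternative for optimizing parameterized quantum circuits," *Phys. Rev. Res.* 6, 033029, 2024.

[10] L. Gordon and M. Hudson, "A characterization of the von Mises distribution," *Ann. Statist.* 5, 1977.

[11] K. V. Mardia and P. E. Jupp, *Directional Statistics*. Wiley, 2000.

[12] A. Beskos, O. Papaspiliopoulos, and G. O. Roberts, "Retrospective exact simulation of diffusion sample paths with applications," *Bernoulli* 12, 2006.

[13] Y. T. Lee, R. Shen, and K. Tian, "Structured logconcave sampling with a restricted Gaussian oracle," *COLT*, 2021.

[14] T. L. Patti, O. Shehab, K. Najafi, and S. F. Yelin, "Markov chain Monte Carlo enhanced variational quantum algorithms," *Quantum Sci. Technol.* 8, 2023.

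[15] M. Gürbüzbalaban and M. L. Overton, "On Nesterov's nonsmooth Chebyshev-Rosenbrock functions," *Nonlinear Anal.* 75, 2012.

[16] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and S. Zhang, "Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo," *COLT*, 2022.

[17] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu, "Locally stationary distributions: A framework for analyzing slow-mixing Markov chains," *FOCS*, 2024.

[18] Y. Zhang, P. Liang, and M. Charikar, "A hitting time analysis of stochastic gradient Langevin dynamics," *COLT*, 2017.

[19] S. Geman and D. Geman, "Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images," *IEEE Trans. Pattern Anal. Mach. Intell.* 6, 1984.

[20] R. Holley and D. Stroock, "Logarithmic Sobolev inequalities and stochastic Ising models," *J. Stat. Phys.* 46, 1987.

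[21] M. J. D. Powell, "On search directions for minimization algorithms," *Math. Program.* 4, 1973.

[22] C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan, "On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points," *J. ACM* 68, 2021.

[23] J. Liu, F. Wilde, A. A. Mele, X. Jin, L. Jiang, and J. Eisert, "Stochastic noise can be helpful for variational quantum algorithms," *Phys. Rev. A* 111, 052441, 2025.
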